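# Information Asymmetry and the Tail of Search Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atayev (2022) shows that consumers who search simultaneously, at a common small cost, gain from not observing sellers' production cost. We ask whether this remains true when search costs differ across consumers. For any number of firms, sufficiently small search costs, and under regularity conditions on their distribution, there is a unique symmetric equilibrium in which at least half of the consumers compare prices. In this equilibrium the answer is decided by the upper tail of the distribution. If the tail is lighter than exponential, as for the uniform, every improvement in public information about the production cost harms consumers. If it is heavier, as for the lognormal or the Pareto, every improvement benefits them. With three or more firms and search costs whose support starts at zero, ignorance benefits consumers exactly when it lowers the expected number of searches.

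## 1 Introduction

Should buyers be told what a good costs its sellers? Models of sequential search mostly say yes. Atayev (2022) gives the opposite answer in the simultaneous search model of Burdett and Judd (1983). Uninformed consumers search more on average, and the resulting fall in prices outweighs their additional search costs.

All consumers who weigh a second search in that argument have the same search cost. But when search is cheap, firms earn their profit from the few consumers who still do not compare prices, and in a heterogeneous population these are the consumers with the highest costs. This raises a question: for which distributions of search costs is ignorance of the production cost good for consumers?

We answer it for small search costs and any number of firms. We consider all public signals about the production cost, and the unique symmetric equilibrium in which at least half of the consumers compare prices. Under the regularity conditions of Section 3, the dividing line is the exponential distribution. With a lighter tail, the best signal for consumers reveals nothing. With a heavier tail, it reveals everything. The following table shows the expected effect of *withholding* information.

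| Search costs | Quotes obtained | Consumer surplus | Profit | Total surplus |
|---|---|---|---|---|
| Identical (Atayev, 2022) | + | + | − | − |
| Light tail; duopoly or lowest cost positive | + | + | − | − |
| Light tail; three or more firms and lowest cost zero | − | + | − | + |
| Heavy tail | + | − | + | − |

To see why the tail matters, consider a duopoly in which a small share $T$ of consumers obtain one quote. A second quote is then worth about half of industry profit times $\ln(1/T)$. This must equal the search cost of the marginal consumer. So profit is about twice that consumer's cost divided by $\ln(1/T)$, a ratio that is constant for exponential costs. A lower production cost reduces $T$. It therefore lowers profit if the tail is light and raises profit if the tail is heavy. We show that both effects flatten out, so that profit is convex in the production cost in the first case and concave in the second. Information spreads out consumers' expectations, and the result follows from this curvature.

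The last two rows of the table show that the average amount of search is a poor guide to consumer welfare. In the third row, ignorance reduces search and yet lowers prices. In the fourth, it increases search and yet raises prices. For policy on cost benchmarks, two markets with equally small typical search costs can thus call for opposite disclosure rules.

Section 2 reviews related work and Section 3 sets out the model. Section 4 characterizes equilibrium and Section 5 ranks signals. Section 6 treats two extensions and Section 7 concludes. Proofs are in the appendix.

## 2 Related Literature

The closest paper is Atayev (2022). We take from it the model, the observation that uninformed consumers act on the expected production cost, and the comparison by Jensen's inequality. It compares no information with full information when consumers share one search cost, and it also allows a small group who always compare prices. We allow a continuum of search costs and find that each of its four comparisons can be reversed.

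Dana (1994), Janssen, Pichler and Weidenholzer (2011), and Duffie, Dworczak and Zhu (2017) study cost uncertainty under sequential search, where prices reveal information about costs. That channel is absent here. Tappata (2009) uses simultaneous search with cost uncertainty to explain asymmetric price adjustment.

Hong and Shum (2006) estimate the simultaneous search model with heterogeneous search costs. Moraga-González, Sándor and Wildenbeest (2017) prove that it has a price-dispersed equilibrium and study entry numerically. Our equilibrium conditions are those of this literature. To our knowledge, the small-cost asymptotics of these conditions and their consequences for disclosure are new.

The exponential distribution is a familiar dividing line for pass-through (Weyl and Fabinger, 2013) and for markups with many firms (Gabaix et al., 2016). There it describes valuations. Here valuations are identical and the number of firms is fixed. Albrecht and Whitmeyer (2026) study pass-through under price dispersion, mainly for given consideration sets, whereas our effects come from the response of search. Ranking signals by curvature is standard (Kamenica and Gentzkow, 2011). The work lies in finding the curvature of an implicitly defined equilibrium.

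## 3 Model

There are $N\ge2$ firms and a unit mass of consumers, each of whom values one unit at $v$. The firms' common marginal cost $c$ is drawn from a distribution on $[\underline c,\overline c]$, where $\overline c<v$. Firms observe $c$, and everybody observes a public signal about $c$. Firms then set prices. Without seeing prices, each consumer chooses a number of quotes $m\in\{1,\dots,N\}$, samples that many firms at random, and buys from the cheapest. We study Bayesian Nash equilibria with symmetric pricing.

The first quote is free, and each further quote costs a consumer of type $s$ the amount $\sigma s$. The parameter $\sigma>0$ scales all search costs. Types are independent of $c$ and have a continuous distribution $H$. Its support is an interval with lower end $\underline s\ge0$, and it has a positive, continuously differentiable density $h$ on the interior.

To describe the tail, define $u$, $g$ and $a$ by
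$$1-H(u(L))=e^{-L},\qquad g=\ln u,\qquad a(L)=g'(L)-\frac1L .$$
The number $Lg'(L)$ is the average hazard rate on $[0,u(L)]$ divided by the hazard rate at $u(L)$. It equals one for the exponential distribution. We say that $H$ is

- *light-tailed* if $\limsup_{L\to\infty}Lg'(L)<1$;
- *heavy-tailed* if $\liminf_{L\to\infty}Lg'(L)>1$.

We call $H$ *regular* if it is of one of these two kinds and, as $L\to\infty$,
$$g'(L)\to\gamma\in[0,1),\qquad g''(L)/a(L)\to0 .$$
If $H$ is light-tailed and $\underline s=0$, regularity also requires that $sh'(s)/h(s)$ have a finite limit greater than $-1$ as $s\downarrow0$.

Uniform and half-normal distributions, and Weibull distributions with shape $\beta>1$, are regular and light-tailed. Lognormal distributions, Weibull distributions with $\beta<1$, and Pareto distributions with index $\alpha>1$ are regular and heavy-tailed. In the Pareto case $\gamma=1/\alpha$, and in the other examples $\gamma=0$. Every regular distribution has a finite mean.

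## 4 Equilibrium

### 4.1 Prices and Search

Fix a realization of the signal, and put $w=v-\mathbb E[c\mid\text{signal}]$ and $z=w/\sigma$. Let $q_m$ be the share of consumers who obtain $m$ quotes, and let $T_m=q_1+\dots+q_m$, so that $T_N=1$. Define
$$b_m(x)=mx^{m-1}-(m+1)x^m,\qquad D(x)=\sum_{m=1}^N mq_mx^{m-1}=Nx^{N-1}+\sum_{m<N}T_mb_m(x).$$

If $0<T_1<1$, the pricing game has a unique symmetric equilibrium (Burdett and Judd, 1983). The price that a rival exceeds with probability $x$ is $c+(v-c)T_1/D(x)$, and industry profit is $(v-c)T_1$. If $T_1=1$, firms charge $v$. If $T_1=0$, they charge $c$ and nobody pays for a second quote, so this is not an equilibrium.

Measured in units of $\sigma$, expected industry profit is $\Pi=zT_1$. In the same units, quote number $m+1$ reduces the expected price paid by
$$t_m=\Pi I_m,\qquad I_m=\int_0^1\frac{b_m}{D}\,dx=\int_0^1x^m(1-x)\frac{D'}{D^2}\,dx. \tag{1}$$
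This gain decreases in $m$. Hence an equilibrium is a solution of
$$T_m=1-H(t_m),\qquad m=1,\dots,N-1. \tag{2}$$
The signal and $\sigma$ enter only through $z$. The Diamond (1971) outcome $T_1=1$ is always a solution. We call an equilibrium *competitive* if $T_1\le1/2$.

**Proposition 1.** *Let $H$ be regular. For all sufficiently large $z$ there is exactly one competitive equilibrium, and it is twice continuously differentiable in $z$. Every other equilibrium has $1-T_1=O(1/z)$. If $\liminf_{s\downarrow0}H(s)/s>0$, the Diamond outcome is the only other equilibrium.*

The cutoff $1/2$ is therefore immaterial. When search is cheap, either almost everybody compares prices or almost nobody does. From now on we consider the competitive equilibrium.

### 4.2 Profit When Search Is Cheap

Define
$$\theta=\frac{\gamma^{N-1}}{1+\gamma+\dots+\gamma^{N-1}} .$$

**Proposition 2.** *Let $H$ be regular and let $z\to\infty$.*

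1. *If $H$ is light-tailed, then $q_2\to1$, profit $\Pi$ is eventually decreasing, and $\Pi\sim2u(\ln z)/\ln z\to0$.*
2. *If $H$ is heavy-tailed, then $q_N\to1$, profit $\Pi$ eventually increases and tends to infinity, and $\ln\Pi/\ln z\to\theta$.*
3. *If $H$ is Weibull with shape $\beta<1$, then $\Pi$ is of exact order $(\ln\cdots\ln z)^{1/\beta-1}$, where the logarithm is applied $N-1$ times.*

With a heavy tail, profit must be large relative to a typical search cost in order to make the marginal holdout compare prices. Such profit makes further quotes worthwhile for almost everyone else. Those who stop at two quotes then form a second small group of holdouts, those who stop at three form a third, and so on. Each group is far larger than the one before it. Each additional firm adds one level to this hierarchy, which explains both $\theta$ and the iterated logarithm.

When consumers observe $c$, the average price paid is $c+\sigma\Pi((v-c)/\sigma)$. So when search is cheap, pass-through exceeds one with a light tail and falls short of one with a heavy tail.

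## 5 Welfare Analysis

The average number of quotes and the total search outlay, in units of $\sigma$, are
$$M(z)=1+\sum_{m<N}H(t_m),\qquad S(z)=\sum_{m<N}\int_0^{t_m}s\,dH(s).$$
Given the signal, consumer surplus is $w-\sigma(\Pi+S)$ and total surplus is $w-\sigma S$. We call one signal *coarser* than another if it is a garbling of the other and induces a different distribution of $w$.

**Proposition 3.** *Let $H$ be regular and $N\ge2$. There is $\overline z$, depending only on $H$ and $N$, with the following property. If $\sigma<(v-\overline c)/\overline z$, then for every prior, replacing a public signal by a coarser one has these strict effects in expectation.*

1. *The share of consumers who compare prices rises.*
2. *If $H$ is light-tailed, consumer surplus rises and profit falls. If $H$ is heavy-tailed, consumer surplus falls and profit rises.*
3. *If $H$ is light-tailed, $N\ge3$ and $\underline s=0$, the number of quotes falls and total surplus rises. In all other cases the number of quotes rises and total surplus falls.*

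Part 1 is the effect that Atayev (2022) identifies, and it holds for every regular distribution. It does not determine profit, which is the share of holdouts *multiplied by* the margin $v-c$. Information raises the average share of holdouts, but it also moves them to states in which the margin is small. With a heavy tail the second effect prevails.

Part 3 reflects the demand for third and later quotes. With a light tail their value is proportional to profit, so the demand for them is convex in $z$, as profit is. If $N\ge3$ and some consumers have costs near zero, this outweighs the change in the very small group of holdouts.

**Corollary 1.** *Under the conditions of Proposition 3, the best public signal for consumers is no disclosure if $H$ is light-tailed and full disclosure if $H$ is heavy-tailed. Firms' ex ante ranking is the opposite. If $N\ge3$ and $\underline s=0$, a coarser signal benefits consumers if and only if it lowers the expected number of quotes.*

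We can also measure the effect. Let $\varphi(r)=(r^\theta-1)/\theta$, read as $\ln r$ if $\theta=0$. Put $w_0=v-\mathbb E c$ and $z_0=w_0/\sigma$.

**Proposition 4.** *Let $H$ be regular, and fix a prior and a signal under which $w$ is not constant. As $\sigma\to0$, consumers' gain from this signal, relative to no disclosure, is asymptotic to*
$$\sigma z_0\,\frac{d\Pi}{dz}(z_0)\cdot\mathbb E\big[-\varphi(w/w_0)\big].$$

The last factor is a positive index of the dispersion of beliefs. For Pareto costs the gain is $\sigma^{1-\theta+o(1)}$, with $\theta=1/(1+\alpha+\dots+\alpha^{N-1})$. The total search outlay is only $O(\sigma)$. Disclosure is then worth an unbounded multiple of everything that consumers spend on search.

## 6 Extensions

### 6.1 Search Costs That Are Not Small

The reversal need not be confined to small $\sigma$. In a duopoly, write $q=q_2$. Then (1) gives $t_1=zV(q)$, where
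$$V(q)=\frac{1-q}{2q^2}\Big(\ln\frac{1+q}{1-q}-2q\Big)=(1-q)\sum_{k\ge1}\frac{q^{2k-1}}{2k+1}. \tag{3}$$

**Proposition 5.** *Let $N=2$, and let $H$ have quantile function $V(q)(1-q)^{-3/2}$. An equilibrium with $q>0$ exists if and only if $z>1$, and it is unique. Select it whenever it exists. Then full disclosure maximizes consumer surplus for every $\sigma$ and every prior. It is strictly better than no disclosure if $c$ is not constant and $v-c>\sigma$ with positive probability.*

### 6.2 Exponential Tails

Gamma distributions lie on the boundary between our two cases. In a duopoly they can be classified too.

**Proposition 6.** *Let $N=2$, let $H$ be a gamma distribution with shape $\nu$, and let $\sigma$ be sufficiently small. The competitive equilibrium is unique. A coarser signal strictly raises consumer surplus if $\nu\ge1$ and strictly lowers it if $\nu<1$.*

In a duopoly, the exponential distribution itself thus falls on the side of ignorance.

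## 7 Conclusion

When simultaneous search is cheap and search costs are regularly distributed, the value to consumers of cost transparency is decided by those who find search most expensive. The case for ignorance extends to light tails and is reversed by heavy ones. We have not classified exponential tails with three or more firms, given an explicit value of $\overline z$, or studied private signals or the dynamic stability of the competitive equilibrium.

## Appendix: Proofs

We write $f\asymp f_1$ if $f/f_1$ is bounded above and away from zero. Constants may depend on $H$ and $N$, and $\varepsilon$ denotes a small positive constant. Put
$$y=\ln z,\qquad L_m=-\ln T_m,\qquad P=\ln\Pi=y-L_1 .$$
Thus $t_m=u(L_m)$ whenever $0<T_m<1$. Limits are taken along an arbitrary sequence of competitive equilibria with $z\to\infty$, so the estimates are uniform over such equilibria.

### A.1 Preliminary Estimates

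Since $D\le N$, equation (1) gives
$$t_1\ge\frac{zT_1}{N^2}\sum_mq_m\frac{m-1}{m+1}\ge\frac{zT_1(1-T_1)}{3N^2}. \tag{A1}$$
If $T_1$ stayed in $[\varepsilon,1/2]$ along a subsequence, then $t_1\to\infty$, contradicting (2). Hence $T_1\to0$.

Let $G(x)=\sum_{j=1}^NT_jx^{j-1}$. Then $D/N\le G\le ND$. Let $\hat L$ be the greatest convex minorant of $(L_1,\dots,L_N)$, and define
$$\delta_m=\hat L_m-\hat L_{m+1},\qquad\delta_N=0,\qquad d_m=\delta_m-\delta_{m+1}\ge0 .$$
We have $\hat L_m=L_m$ at both endpoints and at every kink of $\hat L$.

**Lemma 1.** *For $m<N$,*
$$I_m\asymp\int_0^1\frac{x^{m-1}}{G}\,dx\asymp e^{\hat L_{m+1}}(1+d_m). \tag{A2}$$

*Proof.* The upper bound in the first relation follows from $b_m\le mx^{m-1}$. For the lower bound, define $x_0$ by $D(x_0)=2T_1$. Since $D\ge x^{N-1}$, we have $x_0\to0$. For $x\ge x_0$ we have $xD'\ge D-T_1\ge D/2$, so (1) yields
$$I_m\ge\frac14\int_{x_0}^{1/2}\frac{x^{m-1}}{D}\,dx .$$
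Now use $D(2x)\le2^{N-1}D(x)$ and $D\ge T_1$. The integrals of $x^{m-1}/D$ over $[0,x_0]$ and $[1/2,1]$ are at most a constant times those over $[x_0,2x_0]$ and $[1/4,1/2]$, respectively. This proves the first relation.

For the second, put $x=e^{-r}$. As $G$ is comparable to its largest term,
$$\frac{x^m}{G}\asymp\exp\min_j\{\hat L_j+(j-m-1)r\}. \tag{A3}$$
The exponent equals $\hat L_{m+1}$ on $[\delta_{m+1},\delta_m]$. Outside this interval it falls with slope between $1$ and $N$ in absolute value. Integrating over $r\ge0$ proves the claim. ∎

From here through Section A.5, $H$ is regular. In particular $|a(L)|\ge\varepsilon/L$ for large $L$. The ratio $u(L)/L$ eventually decreases to zero if $H$ is light-tailed and increases to infinity if $H$ is heavy-tailed. Let $n=1$ in the first case and $n=N-1$ in the second.

**Lemma 2.** *We have $\hat L_m=L_m$ for $m\le n+1$, and $\Pi\asymp u(L_n)/L_n$. For $m\le n$ we have $L_m\to\infty$ and $d_m\asymp\delta_m\asymp L_m$, with $d_m\sim L_m$ if $\gamma=0$. For $n<m<N$ we have $I_m\asymp1$ and $t_m\asymp\Pi\to0$.*

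*Proof.* Pass to a subsequence on which each $\delta_m$ is bounded or diverges. Since $\sum_m\delta_m=L_1\to\infty$, there is a largest $k$ with $\delta_k\to\infty$.

Suppose $m<k$ and $\hat L_m=L_m$, which holds for $m=1$. Both $L_m$ and $L_{m+1}$ diverge. By (A2) and $d_{m+1}\le\delta_{m+1}$,
$$g(L_m)-g(L_{m+1})=\delta_{m+1}+\ln\frac{1+d_m}{1+d_{m+1}}+O(1)\ge(1-o(1))\delta_{m+1}.$$
The left side is at most $(\gamma+o(1))(L_m-L_{m+1})\le(\gamma+o(1))\delta_m$. Hence $\delta_{m+1}\le(\gamma+o(1))\delta_m$. So $\hat L$ has a kink at $m+1$, and we can continue by induction. There is also a kink or an endpoint at $k+1$, so $L_{k+1}=\hat L_{k+1}$ is bounded.

This gives the assertions about $d_m$ and $\delta_m$ for $m\le k$. By (A2), $\Pi\asymp u(L_k)/L_k$, and $I_m\asymp1$ for $k<m<N$. It remains to show that $k=n$.

If $H$ is heavy-tailed, then $\Pi\to\infty$. If also $k<N-1$, then $t_{k+1}\asymp\Pi\to\infty$, contradicting the boundedness of $L_{k+1}$.

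If $H$ is light-tailed, then $\Pi\to0$. If also $k\ge2$, then (A2) gives
$$\frac{u(L_{k-1})}{L_{k-1}}\asymp\Pi e^{L_k}\asymp e^{L_k}\frac{u(L_k)}{L_k}.$$
This is impossible, because $u(L)/L$ eventually decreases. ∎

Now regard $I_m$ and $K_m=T_{m+1}I_m$ as functions of $(L_1,\dots,L_{N-1})$, and write $\partial_j=\partial/\partial L_j$.

**Lemma 3.** *For $m\le n$:*

1. *All first and second derivatives of $K_m$ are bounded. Those involving an index $j<m$ are $O(e^{-\varepsilon L_j})$.*
2. *$K_m\sim\frac m{m+1}d_m$, $\ \partial_mK_m\to\frac m{m+1}$, and $\partial_m^2K_m\to0$.*

*For $n<m<N$, all first and second derivatives of $I_m$ are bounded, and those involving the index $1$ are $O(T_1L_1)$.*

*Proof.* Put $e_j=T_jx^{j-1}/G$, $\omega_j=T_jb_j/D$ and $\mu=T_{m+1}xb_m/D$. Then $K_m=\int_0^1\mu\,dx/x$, and
$$|\omega_j|\le N^2e_j,\qquad|1-\omega_j|\le N^2\sum_{i\ne j}e_i,\qquad|\mu|\le N^2e_{m+1},$$
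$$\partial_j\mu=(\omega_j-\mathbf 1_{j=m+1})\mu,\qquad\partial_k\omega_j=\omega_j(\omega_k-\mathbf 1_{j=k}).$$
A first or second derivative of $\mu$ that involves an index $j\ne m+1$ is therefore $O(e_je_{m+1})$. One that involves only the index $m+1$ is $O(\sum_{i\ne m+1}e_ie_{m+1})$.

For $i\ne k$ we have $e_ie_k\le\min(e_i/e_k,e_k/e_i)$, and $e_i/e_k$ is a constant times $x^{i-k}$. Hence $\int_0^1e_ie_k\,dx/x\le2$, which proves boundedness. For $j<m$,
$$e_je_{m+1}=e^{\delta_m-\delta_j}e_{j+1}e_m\le e^{-d_j}e_m .$$
By (A2), $\int_0^1e_m\,dx/x=O(L_j)$. Since $d_j\asymp L_j$, part 1 follows.

For part 2, fix a large $R$. On $[Re^{-\delta_m},e^{-\delta_{m+1}}/R]$, every other term of $G$ is at most $1/R$ times $T_{m+1}x^m$, and $x\le1/R$. So $\mu=m/(m+1)+O(1/R)$ there. By (A3), the rest of $[0,1]$ contributes $O(\ln R)$ to $K_m$. Letting first $z$ and then $R$ grow gives $K_m\sim md_m/(m+1)$.

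Next substitute $x=\xi e^{-\delta_m}$, so that $\mu=\xi\omega_m$. We have $d_m\to\infty$, and $d_{m-1}\to\infty$ if $m>1$. So for fixed $\xi$, only the terms $m$ and $m+1$ of $G$ survive, and
$$\omega_m\to\omega(\xi)=\frac m{m+(m+1)\xi}.$$
The integrands below are dominated by a multiple of $\min(1,\xi^{-2})$. Therefore
$$\partial_mK_m\to\int_0^\infty\omega^2\,d\xi=\frac m{m+1},\qquad\partial_m^2K_m\to\int_0^\infty(2\omega^3-\omega^2)\,d\xi=0 .$$

Finally, let $m>n$. Then $m\ge2$ and $T_2\to1$, so $b_m/D$ is bounded. Derivatives of $b_m/D$ that involve an index $j$ are $O(e_j)$, and
$$\int_0^1e_1\,dx\le\int_0^1\frac{T_1}{T_1+T_2x}\,dx=O(T_1L_1).\qquad∎$$

### A.2 Proof of Proposition 1

**Other equilibria.** Let $r=1-T_1<1/2$. Then $t_1$ is at most the median of $H$, so (A1) gives $r=O(1/z)$. If $\liminf_{s\downarrow0}H(s)/s>0$, then $H(s)\ge\min(\varepsilon s,1/2)$ for all $s$. Hence $r\ge\min(\varepsilon zr/(6N^2),1/2)$, which forces $r=0$ for large $z$.

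**Existence.** Let $\Delta=\{0\le T_1\le\dots\le T_{N-1}\le1,\ T_1\le1/2\}$. Let $\Gamma$ be the map given by the right side of (2), with its first coordinate capped at $1/2$. It maps $\Delta$ continuously into itself, since $T_1I_m\to0$ as $T_1\to0$. By (A1), the cap does not bind at a fixed point when $z$ is large. The fixed points are thus exactly the competitive equilibria, and one exists by Brouwer's theorem.

**A reduction.** Suppose $H$ is light-tailed and $\underline s>0$. Lemma 2 gives $T_2=1$ for large $z$, so every competitive equilibrium solves the duopoly equation. We treat this case as $N=2$ from now on. In all cases that remain, every $t_m$ lies in the interior of the support of $H$, and every fixed point lies in the interior of $\Delta$.

**The Jacobian.** Use the coordinates $X_m=L_m$ for $m\le n$ and $X_m=\ln u(L_m)$ for $m>n$. In equilibrium the latter equal $\ln t_m$. The equilibrium conditions become $F_m(X)=P=y-X_1$, where
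$$F_m=g(L_m)-L_{m+1}-\ln K_m\quad(m\le n),\qquad F_m=X_m-\ln I_m\quad(m>n). \tag{A4}$$
Let $A$ be the Jacobian of $F$. For $m\le n$, Lemmas 2 and 3 give the following facts.

- All first and second derivatives of $\ln K_m$ in $L$ are $O(1/L_m)$.
- Those involving an index $j<m$ are $O(e^{-\varepsilon L_j})$.
- $\partial_m\ln K_m\sim1/d_m$ and $\partial_m^2\ln K_m=o(1/L_m)$.

Put $a_m=a(L_m)$ for $m\le n$. Then $A_{mm}\sim a_m$. Indeed, if $\gamma>0$, both sides tend to $\gamma$. If $\gamma=0$, use $d_m\sim L_m$ and $|a_m|\ge\varepsilon/L_m$.

We next choose weights $\lambda_m$ and study the rescaled matrix $B_{mj}=A_{mj}\lambda_j/(a_m\lambda_m)$.

*Heavy tail.* Set $\lambda_N=0$ and $\lambda_m=(1+\lambda_{m+1})/a_m$. Since $\varepsilon/L_m\le a_m<1$, we have $\lambda_1>\dots>\lambda_{N-1}>1$, and
$$\lambda_j=O(L_j^N\lambda_m)\quad(j<m),\qquad\lambda_j\le a_m\lambda_m\quad(j>m). \tag{A5}$$
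The facts above now give $B=\mathrm{Id}-U+o(1)$. Here $U_{m,m+1}=\lambda_{m+1}/(1+\lambda_{m+1})$, and all other entries of $U$ vanish.

*Light tail.* Set $\lambda_1=1/a_1$, so that $-\lambda_1\asymp L_1$, and set $a_m=\lambda_m=1$ for $m\ge2$. Regularity at zero implies that $sh(s)$ and $s^2h'(s)$ tend to zero as $s\downarrow0$. So for $j\ge2$, the first two derivatives of $L_j$ with respect to $X_j$ tend to zero. Also $A_{m1}=O(T_1L_1)$ for $m\ge2$. Hence $B=\mathrm{Id}-U+o(1)$ with $U=0$.

In both cases $B^{-1}$ is bounded and $\det B\to1$. Moreover, the $m$th entry of $(\mathrm{Id}-U)\mathbf 1$ is $1/(a_m\lambda_m)$. Therefore
$$(A^{-1}\mathbf 1)_m\sim\lambda_m, \tag{A6}$$
and $\det A$ has the sign of $a_1$.

**Uniqueness.** The Jacobian $A^+$ of $F(X)+(X_1-y)\mathbf 1$ has determinant $\det A\cdot(1+(A^{-1}\mathbf 1)_1)$. Both factors are positive for a heavy tail, and both are negative for a light tail.

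In the coordinates $X$, the Jacobian of $\mathrm{id}-\Gamma$ at a fixed point is $A^+$ with its first $n$ rows divided by the positive numbers $g'(L_m)$. So every fixed point is isolated and has index $+1$. The indices of a continuous self-map of a compact convex set sum to one. Hence the fixed point is unique, and the implicit function theorem gives its smoothness. ∎

### A.3 Proof of Proposition 2

Primes on equilibrium quantities now denote derivatives in $y$. We have $AX'=P'\mathbf 1$ and $X_1'+P'=1$. By (A6),
$$P'\sim\frac1{1+\lambda_1},\qquad X_m'\sim\lambda_mP'. \tag{A7}$$
All $X_m'$ are bounded, and $L_m'>0$ for $m\le n$.

For a light tail, $P'\sim a_1<0$, so $P'\to0=\theta$ and $L_1\sim y$. Lemma 2 gives $q_2\to1$, and Lemma 3 gives $\Pi=u(L_1)T_2/K_1\sim2u(L_1)/L_1$. Since $0\le g'(L)\le1/L$ for large $L$, we may replace $L_1$ by $y$.

For a heavy tail, Lemma 2 gives $q_N\to1$ and $\Pi\to\infty$. Further, $P'>0$ and $\lambda_1\to\gamma^{-1}+\dots+\gamma^{-(N-1)}$, read as infinity if $\gamma=0$. Hence $P'\to\theta$ and $P/y\to\theta$.

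In the Weibull case, put $\rho=1/\beta-1$. Then (A4) gives $\rho\ln L_m=P+L_{m+1}+O(1)$. For $m=N-1$ this says $\Pi\asymp L_{N-1}^\rho$. For $m<N-1$ it then gives $L_{m+1}\sim\rho\ln L_m$. As $L_1\sim\ln z$, part 3 follows. ∎

### A.4 Proof of Proposition 3

We first show that
$$P''=o(P'),\qquad X_m''=o(X_m'). \tag{A8}$$
Differentiating twice gives $AX''=P''\mathbf 1-Q$, where
$$Q_m=\sum_{j,k}\frac{\partial^2F_m}{\partial X_j\partial X_k}X_j'X_k' .$$
We claim that $Q_m=o(a_mX_m')$. For $m\le n$, the term $j=k=m$ is $(g''(L_m)+o(1/L_m))(X_m')^2$, which has this order by regularity. The other terms are treated as follows.

- *Heavy tail.* By (A5) and (A7), a term with an index $j<m$ is $O(L_j^Ne^{-\varepsilon L_j}X_m')$. A term with an index above $m$ is $O(a_mX_m'/L_m)$. Both are $o(a_mX_m')$.
- *Light tail.* Here $a_mX_m'\sim P'$ and $|P'|\asymp1/L_1$. A term with an index $j\ge2$ has coefficient $o(1)$ and contains the factor $X_j'\sim P'$. For $m\ge2$, the term $j=k=1$ is $O(T_1L_1)$. Both are $o(P')$.

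Since $B^{-1}$ is bounded, the claim gives $(A^{-1}Q)_m=o(\lambda_mP')$. Hence
$$X_m''=(1+o(1))\lambda_mP''+o(\lambda_mP').$$
Taking $m=1$ and using $X_1''=-P''$ gives $P''=o(P')$, and (A8) follows.

For any equilibrium quantity $f$ we have $z^2\,d^2f/dz^2=f''-f'$. So if $\limsup f''/f'<1$, then for large $z$ the function $f$ is strictly concave in $z$ if it is increasing, and strictly convex if it is decreasing. We apply this to three groups of quantities. Write $S_m=\int_0^{t_m}s\,dH(s)$.

(a) We have $\Pi''/\Pi'=P'+P''/P'\to\theta<1$. Thus $\Pi$ is convex for a light tail and concave for a heavy tail.

(b) For $m\le n$, the quantities $H(t_m)$ and $S_m$ have the positive derivatives $T_mL_m'$ and $u(L_m)T_mL_m'$. Their ratios $f''/f'$ are $-L_m'+o(1)$ and $(\gamma-1)L_m'+o(1)$. Both are concave.

(c) For $m>n$, the same quantities have the negative derivatives $t_mh(t_m)X_m'$ and $t_m^2h(t_m)X_m'$. Their ratios $f''/f'$ tend to zero, because $X_m'\to0$ and $sh'(s)/h(s)$ is bounded near zero. Both are convex.

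By (b), $1-T_1$ is always concave. For a heavy tail, (a) and (b) show that $\Pi$, $S$, $\Pi+S$ and $M$ are concave.

For a light tail, the first two derivatives of the quantities in (b) are $O(L_1e^{-L_1})$. On the other hand, $t_m\asymp\Pi\ge\varepsilon/L_1$ for $m\ge2$, and $sh(s)$ is bounded below by a power of $s$ near zero. So in (a) and (c), $f''-f'$ is at least a fixed negative power of $L_1$, and these terms dominate. Hence $\Pi+S$ is convex. The functions $S$ and $M$ are convex if group (c) is present, that is, if $N\ge3$ and $\underline s=0$. Otherwise they are concave.

Choose $\overline z$ beyond which all these strict curvature properties hold. If $\sigma<(v-\overline c)/\overline z$, every posterior has $z>\overline z$. A coarser signal induces a strict mean-preserving contraction of $z$ and leaves $\mathbb Ew$ unchanged. Jensen's inequality proves the proposition, and Corollary 1 follows at once. ∎

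### A.5 Proof of Proposition 4

For $m\le n$,
$$S_m'/\Pi'\sim T_mI_m\lambda_m=e^{-\delta_m}K_m\lambda_m\to0,$$
because $\delta_m\asymp L_m$ and $K_m\lambda_m$ is bounded in absolute value by a power of $L_m$. For $m>n$, $S_m'/\Pi'=O(t_mh(t_m))\to0$. Thus $\Lambda=\Pi+S$ satisfies $\Lambda'\sim\Pi'$.

Since $\Pi''/\Pi'\to\theta$, we have $\Lambda'(y+r)/\Pi'(y)\to e^{\theta r}$ uniformly for bounded $r$. Integrating from $0$ to $\ln(w/w_0)$ gives, uniformly in $w$,
$$\Lambda(y_0+\ln(w/w_0))-\Lambda(y_0)=\Pi'(y_0)\big(\varphi(w/w_0)+o(1)\big),\qquad y_0=\ln z_0 .$$
Take expectations and multiply by $-\sigma$. Strict concavity of $\varphi$ gives $\mathbb E\varphi(w/w_0)<0$, which completes the proof. ∎

### A.6 Proof of Proposition 5

By (3), the stated function increases from zero to infinity, so it is a quantile function. For $0<q<1$, the equilibrium condition is $V(q)(1-q)^{-3/2}=zV(q)$, that is, $1-q=z^{-2/3}$. This proves the first claim.

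For $z\le1$ we have $\Pi+S=z$. For $z>1$ we have $\Pi=z^{1/3}$ and $dS/dz=zV(q)\,dq/dz$, so
$$\frac{d(\Pi+S)}{dz}=\frac{(1-q)(1+2V(q))}3 .$$
The function $V$ is concave (Atayev, 2022, proof of Proposition 2), and $V'(0)=1/3$ by (3). The derivative of the right side in $q$ is therefore at most $(-1+2/3)/3<0$. At $z=1$ the slope falls from $1$ to $1/3$. So $\Pi+S$ is concave on $(0,\infty)$ and strictly concave on $[1,\infty)$, and Jensen's inequality applies. ∎

### A.7 Proof of Proposition 6

By (A1), which does not use regularity, competitive equilibria have $L=L_1\to\infty$. Put $\kappa=2-\ln2$. By (3), equilibrium requires $y=L+p(L)$, where
$$P=p(L)=\ln\frac{2u(L)}{L-\kappa}+O(e^{-L}).$$
The first two derivatives of the error term are also $O(e^{-L})$. In this proof, primes on $u$ and $p$ denote derivatives in $L$.

The reciprocal of the gamma hazard rate is $\int_0^\infty(1+r/s)^{\nu-1}e^{-r}\,dr$. Hence
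$$u'=1+\frac{\nu-1}u+O(u^{-2}),\qquad u''=O(u^{-2}),\qquad u=L+(\nu-1)\ln L+O(1).$$
It follows that $p'\sim(1-\nu)L^{-2}\ln L$ if $\nu\ne1$. If $\nu=1$, then $u=L$ and $p'\sim-\kappa L^{-2}$. In both cases $p''=O(L^{-3})+O(|p'|/L)=o(p')$.

Thus $y=L+p(L)$ has a unique large solution, with $P'\sim p'$ and $P''=o(P')$. Since $\Pi\to2$, we obtain $\Pi''-\Pi'\sim-2p'$. The first two derivatives of $S$ are $O(Le^{-L})$. So $\Pi+S$ is eventually strictly convex in $z$ if $\nu\ge1$ and strictly concave if $\nu<1$. The conclusion follows as in Section A.4. ∎
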